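\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\it Proof: }}{\hfill\rule{1.5ex}{1.5ex}\medskip}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\DeclareMathOperator{\vol}{vol}

\title{Neighboring Interference and Antidotes in $d$ Dimensions -- Volume versus Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The neighboring interference and neighboring antidotes problems of index coding are studied for users on the grid $\Z^d$. The neighborhood is a shape $B$ scaled by $D$, where $d$ and $B$ are fixed and $D\to\infty$. For every compact shape, scalar linear codes over large fields are shown to need only a fraction $2^{1-d}$ of a channel use per unit volume of the interference neighborhood, and this constant is optimal. For centrally symmetric convex $B$, the capacity per message is consequently asymptotic to the volume bound $1/\vol(DB/2)$ under one-sided interference, and is asymptotically within a factor of two of it under two-sided interference. Frequency reuse is limited by the packing density of $B$, so for Euclidean balls the gain from interference alignment is exponential in $d$. Two-sided interference is shown to be strictly worse than one-sided interference for strictly convex $B$ when $d\ge2$, and in the plane exactly when $B$ is neither a parallelogram nor a hexagon. Finally, for antidotes in a centrally symmetric convex neighborhood, the optimal sum rate is shown to be asymptotic to $\vol(DB/2)$, among all codes in the plane and among vector linear codes in every dimension.
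\end{abstract}

\section{Introduction}

Exact solutions of the index coding problem \cite{BK,BBJK} are rare, and many of them concern networks in which a user interacts only with its neighbors. Two such networks were solved by Maleki, Cadambe and Jafar \cite{MCJ}. In one, a destination has its neighbors' messages as side information (antidotes). In the other, its neighbors' messages are the only undesired messages that it lacks, which models a wireless network with local interference. In both, the users form a line or a ring. This paper is about a question that appears only when the users are spread over two or more dimensions. We begin with the reason that it does not arise on the line.

\subsection{Neighbors on a Line}

Suppose the neighbors of a user are the $U$ users before it and the $D$ users after it, with $U\le D$. If the neighbors interfere, the capacity is $\frac1{D+1}$ per message \cite[Theorem 6]{MCJ}. If they are antidotes, the sum capacity tends to $U+1$ as the network grows \cite[Theorem 5]{MCJ}.

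Take $U=D$. The number $D+1$ then has two meanings. It is a \emph{volume}, namely the largest number of users who are all neighbors of one another. It is also the reciprocal of a \emph{packing density}, since one user in every $D+1$ can be selected without selecting two neighbors. For interference, the volume gives the outer bound and the packing gives the achievable scheme. For antidotes the roles are exchanged. The bounds meet because an interval tiles the line.

\subsection{Neighbors in Space -- Volume or Packing}

A disc does not tile the plane. If neighbors are users within Euclidean distance $D$, the volume and packing quantities differ by about $10\%$ in the plane, by about $35\%$ in three dimensions, and by an exponential factor in high dimensions. \emph{Which of the two does the capacity follow?}

For large centrally symmetric convex neighborhoods, we find that it follows the volume, in the following sense.
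\begin{itemize}
\item With one-sided interference, the analogue of $U=0$, the volume bound is the asymptotic capacity in every dimension.
\item With two-sided interference, the analogue of $U=D$, at least half of the volume bound is asymptotically achievable in every dimension. Unlike on the line, the second side can reduce the capacity, and it does so for Euclidean balls.
\item With antidotes, the volume is the asymptotic sum capacity in the plane. In higher dimensions we prove the same for vector linear codes.
\end{itemize}
The main tool is an interference alignment scheme that does not depend on how well the neighborhood packs, or even on its convexity.

\section{Problem Formulation}

The users form a finite set $\Omega\subset\Z^d$. Each $x\in\Omega$ has an independent, uniformly distributed message $W_x$ of rate $R_x$, desired by destination $x$. The bottleneck link carries $n$ symbols $S^n$, a function of all messages, and each destination decodes from $S^n$ and its antidotes. As in \cite{MCJ}, rates and entropies are measured in units of one link symbol, and achievability means vanishing probability of error. A \emph{neighborhood} is a finite set $\N\subset\Z^d\setminus\{0\}$.

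\begin{definition}{\bf --- Neighboring Interference}\\
Destination $x$ has as antidotes all $W_y$ with $y-x\notin\N\cup\{0\}$. The capacity per message, $C_I(\N)$, is the infimum over $\Omega$ of the largest achievable symmetric rate.
\end{definition}

\begin{definition}{\bf --- Neighboring Antidotes}\\
Destination $x$ has as antidotes all $W_y$ with $y-x\in\N$. The sum capacity, $C_A(\N)$, is the supremum over $\Omega$ of the achievable values of $\sum_xR_x$.
\end{definition}

\begin{definition}{\bf --- Linear and Orthogonal Schemes}\\
A linear scheme over a field $\F$, with rates $R_x=L_x/n$, consists of precoding matrices $\bV_x\in\F^{n\times L_x}$ and combining matrices $\bU_x\in\F^{L_x\times n}$. Each $\bU_x\bV_x$ must be invertible, and $\bU_x\bV_y=0$ must hold whenever $y\ne x$ and $W_y$ is not an antidote at $x$. The scheme is scalar if all $L_x=1$. It is orthogonal if each channel use carries the sum of one new symbol from each member of a set of users who all have one another's messages as antidotes.
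\end{definition}

We write $C_A^{\rm lin}$ for $C_A$ restricted to linear schemes, over any field and of any length, and $C_I^{\rm orth}$ for $C_I$ restricted to orthogonal schemes. In wireless terms, orthogonal schemes are fractional frequency reuse patterns.

\bigskip
\noindent{\it Notation:} Let $\succ$ be the lexicographic order on $\Z^d$. For a compact set $B\subset\R^d$ define
\[
\N_D(B)=(DB\cap\Z^d)\setminus\{0\},\qquad
\N_D^+(B)=\{z\in\N_D(B):z\succ0\},\qquad
\nu_D=\vol(DB/2).
\]
A \emph{symmetric convex body} is a compact convex set $B=-B$ with non-empty interior. For such a body we call $\N_D(B)$ two-sided and $\N^+_D(B)$ one-sided. We write $\|\cdot\|$ for the norm with unit ball $B$, and $\delta(B)$ for the largest density of a packing of $\R^d$ by translates of $B$. Throughout, $o(1)$ refers to $D\to\infty$ with $d$ and $B$ fixed.

\section{Interference Alignment through Polynomials}

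To obtain a scalar scheme for neighboring interference, it suffices to find a function $g:\Z^d\to\F$, row vectors $\bU_x$ and column vectors $\bV_y$ of length $n$, such that
\begin{equation}\label{eq:g}
g(0)=1,\qquad g(z)=0\quad\forall z\in\N,\qquad g(y-x)=\bU_x\bV_y\quad\forall x,y\in\Z^d .
\end{equation}
The $|\N|$ interfering vectors at destination $x$ then align in the null space of $\bU_x$, and the desired vector stays outside it. The same vectors serve every $\Omega$. Two examples show where such functions come from.

\subsection{Example 1: Interferers on a Sphere}
Suppose every $z\in\N$ has squared Euclidean length $\rho$, with $\rho\neq0$ in $\F$. Choose
\[
g(z)=1-|z|^2/\rho,\qquad \bU_x=\rho^{-1}\big(\rho-|x|^2,\ 2x,\ -1\big),\qquad \bV_y=\big(1,\ y,\ |y|^2\big)^T .
\]
Then $d+2$ channel uses suffice, however many interferers there are. This is the familiar use of low degree polynomials in index coding \cite{LS}. It relies on the special position of the interferers.

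\subsection{Example 2: Interferers in a Simplex}
Suppose $\N\cup\{0\}$ is a translate of $\{z\in\Z^d: z_i\ge0,\ \sum_iz_i\le 2k-1\}$. Any values on these $\binom{2k-1+d}{d}$ points can be interpolated by a polynomial $g$ of degree at most $2k-1$. Each term of $g(y-x)$ has degree below $k$ in $x$ or degree below $k$ in $y$. Grouping the terms accordingly gives (\ref{eq:g}) with $n=2\binom{k-1+d}{d}$. For instance,
\[
g(z)=(1+z_1)(1+z_2)(1-z_1-z_2)
\]
serves a triangle of 10 points in 6 channel uses. As $k$ grows, the number of channel uses per point tends to $2^{1-d}$.

A single polynomial is wasteful for other shapes. Our scheme cuts the neighborhood into small simplices and gives each its own polynomial. Each polynomial is multiplied by an exponential that dominates on its own simplex, which allows all the pieces to be interpolated together.

\section{Background and Results}

We state the results along with the prior work closest to each. The first is the achievable scheme on which most of the others rest.

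\subsection{Neighboring Interference of Arbitrary Shape}

For any neighborhood, an MDS code needs $|\N|+1$ channel uses \cite{BK,TIM}. On the line this is optimal when all interferers are on one side \cite{MCJ}. Related results cover finite rings \cite{VR}, one-dimensional convex networks, where orthogonal access is optimal \cite{MJ}, and particular planar arrays with a few interferers per user \cite{CBIA}. The following theorem shows that, for large neighborhoods, each additional dimension halves the number of channel uses that can be guaranteed.

\begin{theorem}\label{thm:code}
Let $\N$ be a neighborhood and $k\ge1$ an integer. Let $Q$ be the number of cubes $2ka+\{0,\dots,2k-1\}^d$, $a\in\Z^d$, that meet $\N\cup\{0\}$. Over every sufficiently large field, of any characteristic, (\ref{eq:g}) has a solution with
\begin{equation}\label{eq:n}
n\le 2Q\,k(k+1)\cdots(k+d-1).
\end{equation}
In particular, for every compact $B\subset\R^d$, the neighborhood $\N_D(B)$ admits a solution with
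\begin{equation}\label{eq:nasym}
n\le\big(2^{1-d}\vol(B)+o(1)\big)D^d .
\end{equation}
\end{theorem}

The proof is presented in Section \ref{sec:code}. Both of its ingredients have precedents outside index coding. Splitting a polynomial at half its degree is the argument of Croot, Lev and Pach \cite{CLP}. The same count bounds the cactus rank of forms \cite{BR} and its toric analogue \cite{Gal}. Reducing an interpolation problem to the pieces of a subdivision is the idea behind the cutting method of Dumnicki \cite{Dum} and the tropical method of Draisma \cite{Dra}. To our knowledge, their combination into the bound (\ref{eq:nasym}), which depends only on volume, is new.

\subsection{Convex Neighboring Interference}

\begin{theorem}\label{thm:int}
Let $B\subset\R^d$ be a symmetric convex body. Then
\begin{equation}\label{eq:int}
C_I\big(\N_D^+(B)\big)=\frac{1+o(1)}{\nu_D},
\qquad\qquad
\frac{1-o(1)}{2\nu_D}\ \le\ C_I\big(\N_D(B)\big)\ \le\ \frac{1+o(1)}{\nu_D}.
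\end{equation}
The outer bounds hold for all codes, and the inner bounds are achieved by scalar linear codes.
\end{theorem}

The set $\N_D^+(B)$ is contained in $\N_D(B\cap\{z_1\ge0\})$. The outer bound therefore shows that (\ref{eq:nasym}) is tight for the shape $B\cap\{z_1\ge0\}$, so the constant $2^{1-d}$ cannot be improved by any code. Among all shapes of a given volume, half of a symmetric convex body is asymptotically a worst case. This extends the observation in \cite{MCJ} that one-sided interference is the worst case on the line.

\begin{corollary}\label{cor:gain}
For every symmetric convex body $B$,
\[
\frac{C_I(\N^+_D(B))}{C_I^{\rm orth}(\N^+_D(B))}\ge\frac{1-o(1)}{\delta(B)},
\qquad\qquad
\frac{C_I(\N_D(B))}{C_I^{\rm orth}(\N_D(B))}\ge\frac{1-o(1)}{2\delta(B)} .
\]
\end{corollary}

Let $B$ be the Euclidean ball. The asymptotic one-sided gain over frequency reuse is at least $\sqrt{12}/\pi\approx1.10$ in the plane \cite{CS} and $\sqrt{18}/\pi\approx1.35$ in three dimensions \cite{Hales}. The two-sided gain exceeds one for all $d\ge7$, by Blichfeldt's bound $\delta\le(d+2)2^{-(d+2)/2}$ \cite{CS}. Both gains are exponential in $d$, since $\delta\le 2^{-0.59d}$ for large $d$ \cite{KL}. By comparison, local coloring, partition multicast and their combinations improve on orthogonal schemes by at most a factor of $e$ \cite{SDL}. The proofs of Theorem \ref{thm:int} and Corollary \ref{cor:gain} are presented in Section \ref{sec:int}.

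\medskip
\noindent\emph{Remark:} Theorem \ref{thm:code} holds over $\mathbb C$. By the correspondence in \cite{MCJ,TIM}, (\ref{eq:int}) therefore also describes the symmetric degrees of freedom of the wireless network with this connectivity, when channels are constant and transmitters know only the topology. One-sided interference arises there when receivers decode in the order $\succ$ and forward their decoded messages, as in \cite{YC}.

\subsection{The Cost of Two-Sided Interference}

On the line, the capacity $\frac1{D+1}$ does not depend on $U$, so the second side costs nothing. The next theorem shows that this fails for balls when $d\ge2$, and determines when it holds in the plane.

\begin{theorem}\label{thm:two}
Let $B\subset\R^d$ be a symmetric convex body.
\begin{enumerate}
\item If $B$ tiles $\R^d$ by lattice translates, then $\nu_D\,C_I(\N_D(B))\to1$.
\item If $d\ge2$ and $B$ is strictly convex, or if $d=2$ and $B$ is neither a parallelogram nor a hexagon, then
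\[
\limsup_{D\to\infty}\ \nu_D\,C_I(\N_D(B))<1 .
\]
\end{enumerate}
\end{theorem}

Parallelograms and symmetric hexagons are lattice tiles, so the two parts cover every planar symmetric convex body. For balls with $d\ge7$, the two-sided capacity lies strictly between the packing rate and the volume bound. The outer bound is an alignment chain of length two, in the sense of \cite{MCJ}, whose links are regions of users. The proof is presented in Section \ref{sec:two}.

\subsection{Neighboring Antidotes}

Neighboring antidotes on a ring were solved in \cite{BKL} for $U=D$ and in \cite{MCJ} in general. In the dual language of storage codes, Barg et al.\ \cite{Barg} solved the $\ell_1$ and $\ell_\infty$ neighborhoods in $\Z^2$, where tilings make the acyclic set bound of \cite{BBJK} tight. For a general symmetric convex body the acyclic sets are packings, so that bound leaves a gap of $1/\delta(B)$.

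\begin{theorem}\label{thm:anti}
\begin{enumerate}
\item For every compact $B\subset\R^d$ and every closed half-space $H$ with the origin on its boundary,
\begin{equation}\label{eq:half}
C_A^{\rm lin}\big(\N_D(B)\big)\le\big(2^{1-d}\vol(B\cap H)+o(1)\big)D^d .
\end{equation}
\item For every symmetric convex body $B\subset\R^d$, \ $C_A^{\rm lin}(\N_D(B))=(1+o(1))\,\nu_D$.
\item For every symmetric convex body $B\subset\R^2$, allowing all codes, \ $C_A(\N_D(B))=\nu_D+O(D)$.
\end{enumerate}
\end{theorem}

For example, with antidotes in a disc of radius $D$ the sum capacity is $\pi D^2/4+O(D)$. On the line the sum capacity $U+1$ is set by the shorter side, and (\ref{eq:half}) says that for linear codes the smallest half of the neighborhood remains a bottleneck in every dimension. In particular, among shapes of a given volume, symmetric convex bodies are asymptotically a best case for linear codes.

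The linear outer bound uses the \emph{code} of Theorem \ref{thm:code} as a converse, through a triangular form of the standard product argument for the minranks of a graph and its complement \cite{Pee,LS}. The planar outer bound is a separate entropy argument. Both are presented in Section \ref{sec:anti}.

\section{Proof of Theorem \ref{thm:code}: Interference of Arbitrary Shape}\label{sec:code}

Let $m=2k$ and $\mathcal T=\N\cup\{0\}$. A rational polynomial that takes integer values on $\Z^d$ is called \emph{integer-valued}. Its values can be read in any field $\F$.

\subsection{Cutting the Grid into Simplices}

For $z\in\Z^d$ put $z_0=0$, and define
\[
\kappa_{ab}(z)=\left\lfloor\frac{z_b-z_a}{m}\right\rfloor,\qquad 0\le a<b\le d .
\]
A \emph{cell} is a class of grid points on which all $\kappa_{ab}$ agree. We write $c(z)$ for the cell of $z$, and $\kappa_{ab}(c)$ for the common values on a cell $c$. Cells have three properties.

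\medskip
\noindent{\bf Property 1:} \emph{Each cell lies in one cube $ma+\{0,\dots,m-1\}^d$, and each cube contains at most $d!$ cells.}

The numbers $\kappa_{0b}$ identify the cube. Write $z_b=m\kappa_{0b}+r_b$ with $0\le r_b<m$. For $1\le a<b$, the number $\kappa_{ab}$ equals $\kappa_{0b}-\kappa_{0a}$ if $r_a\le r_b$, and is one less otherwise. Within a cube, specifying the cell is thus the same as specifying the permutation $\pi$ that sorts $r_1,\dots,r_d$ in increasing order, with ties broken by index.

\medskip
\noindent{\bf Property 2:} \emph{For each cell $c$ there is an injective affine map $s^c:\Z^d\to\Z^d$ such that $s^c_i(z)\ge0$ and $\sum_is_i^c(z)\le m-1$ for all $z\in c$.}

Take $\pi$ from Property 1, and let $r_b(z)=z_b-m\kappa_{0b}(c)$ for all $z\in\Z^d$. Set $s^c_1=r_{\pi(1)}$ and $s^c_i=r_{\pi(i)}-r_{\pi(i-1)}$ for $i\ge2$. On $c$ these are non-negative, and their sum is $r_{\pi(d)}\le m-1$.

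\medskip
\noindent{\bf Property 3:} \emph{There are affine functions $\ell_c:\Z^d\to\Z$ such that $\ell_{c(z)}(z)>\ell_c(z)$ whenever $c\ne c(z)$.}

For integers $j,u$ let $\varphi_j(u)=j(2u+1)-mj(j+1)$. The difference $\varphi_j(u)-\varphi_{j-1}(u)=2(u-mj)+1$ is positive if $mj\le u$ and negative otherwise. So $\varphi_j(u)$ is maximized only at $j=\lfloor u/m\rfloor$, and we may take
\[
\ell_c(z)=\sum_{0\le a<b\le d}\varphi_{\kappa_{ab}(c)}(z_b-z_a).
\]

\subsection{Interpolation}

\begin{lemma}\label{lem:interp}
If $\F$ is sufficiently large, there is a non-zero $\tau\in\F$ such that every function $\mathcal T\to\F$ is the restriction of a function
\begin{equation}\label{eq:form}
g(z)=\sum_{c:\ c\cap\mathcal T\ne\emptyset}\tau^{-\ell_c(z)}P_c(z),\qquad z\in\Z^d,
\end{equation}
where each $P_c$ is an $\F$-linear combination of integer-valued polynomials of degree at most $m-1$.
\end{lemma}

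\begin{proof}
For $y\in\mathcal T$, with $c=c(y)$, define
\[
p_y(z)=\prod_{i=1}^d\binom{s_i^c(z)}{s_i^c(y)},\qquad\text{where }\binom uj=\frac{u(u-1)\cdots(u-j+1)}{j!}.
\]
By Property 2, $p_y$ is an integer-valued polynomial of degree at most $m-1$. Consider the square matrix with entries
\[
\Phi_{z,y}(\tau)=\tau^{\,\ell_{c(z)}(z)-\ell_{c(y)}(z)}\,p_y(z),\qquad z,y\in\mathcal T .
\]
By Property 3, the exponent is zero when $c(z)=c(y)$ and positive otherwise. So the entries lie in $\Z[\tau]$, and $\Phi(0)$ is block diagonal with one block for each cell.

Within the block of $c$ we have $p_y(y)=1$, and $p_y(z)=0$ unless $s^c(z)\ge s^c(y)$ in every coordinate. If the points are listed in lexicographic order of $s^c$, the block is triangular with unit diagonal. Hence $\det\Phi(\tau)$ is an integer polynomial with constant term 1. It is a non-zero polynomial over every field, so any field with more than $1+\deg\det\Phi$ elements contains a $\tau\ne0$ for which $\Phi(\tau)$ is invertible.

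Dividing row $z$ by $\tau^{\ell_{c(z)}(z)}$, we see that the functions $z\mapsto\tau^{-\ell_{c(y)}(z)}p_y(z)$, $y\in\mathcal T$, span all functions on $\mathcal T$. Grouping them by cell gives (\ref{eq:form}).
\end{proof}

\subsection{Counting Channel Uses}

\begin{lemma}\label{lem:split}
Let $P$ be an $\F$-linear combination of integer-valued polynomials on $\Z^d$ of degree at most $2k-1$. Then $P(y-x)$ is a sum of $2\binom{k-1+d}{d}$ products of a function of $x$ and a function of $y$.
\end{lemma}

\begin{proof}
For $\alpha\in\Z_{\ge0}^d$ write $\binom x\alpha=\prod_i\binom{x_i}{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$. Let $p$ be integer-valued of degree at most $2k-1$. Newton's formula expresses $p(y-x)$ as a combination of the products $\binom x\alpha\binom y\beta$ with $|\alpha|+|\beta|\le2k-1$. The coefficients are iterated differences at the origin, so they are integers. Thus $P(y-x)$ has such an expansion over $\F$. Every term has $|\alpha|<k$ or $|\beta|<k$, so
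\[
P(y-x)=\sum_{|\alpha|<k}\binom x\alpha f_\alpha(y)+\sum_{|\beta|<k}f'_\beta(x)\binom y\beta
\]
for some functions $f_\alpha,f'_\beta$. Each sum has $\binom{k-1+d}{d}$ terms.
\end{proof}

Use Lemma \ref{lem:interp} to choose $g$ with $g(0)=1$ and $g=0$ on $\N$. Since $\ell_c$ is affine, $\tau^{-\ell_c(y-x)}$ is a function of $x$ times a function of $y$. By Property 1, at most $d!\,Q$ cells meet $\mathcal T$. By Lemma \ref{lem:split}, $g(y-x)$ is therefore a sum of at most
\[
d!\,Q\cdot2\binom{k-1+d}{d}=2Q\,k(k+1)\cdots(k+d-1)
\]
products. Collecting the factors that depend on $x$ into $\bU_x$, and those that depend on $y$ into $\bV_y$, proves (\ref{eq:n}).

For (\ref{eq:nasym}), take $k=\lceil\sqrt D\rceil$. The $Q$ solid cubes $2ka+[0,2k)^d$ that meet $\mathcal T$ are disjoint and lie within Euclidean distance $2k\sqrt d=o(D)$ of $DB\cup\{0\}$. The volume of the $\epsilon$-neighborhood of a compact set tends to the volume of the set as $\epsilon\to0$. Hence $Q(2k)^d\le(\vol(B)+o(1))D^d$. Since $k(k+1)\cdots(k+d-1)=(1+o(1))k^d$, the bound (\ref{eq:nasym}) follows. This proves Theorem \ref{thm:code}.

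\section{Proof of Theorem \ref{thm:int}: Convex Neighboring Interference}\label{sec:int}

\subsection{Achievability}

Theorem \ref{thm:code} applied to $B$ gives $n\le(2+o(1))\nu_D$ for the two-sided neighborhood. The set $B\cap\{z_1\ge0\}$ has half the volume of $B$. Theorem \ref{thm:code} applied to this set gives $n\le(1+o(1))\nu_D$ for the one-sided neighborhood. In each case the rate is $1/n$ per message.

\subsection{Outer Bound}

The following standard facts (compare \cite{MCJ,BKL}) are used in all our information theoretic bounds. For a set function $h$ and $x\notin A$, write $h(x\mid A)=h(A\cup\{x\})-h(A)$. One may think of $h(A)$ as the fraction of the signal space occupied by the users in $A$.

\begin{lemma}\label{lem:h}
If $(R_x)_{x\in\Omega}$ is achievable, there is a function $h$ on the subsets $A\subset\Z^d$, depending only on $A\cap\Omega$, such that
\begin{enumerate}
\item[(a)] $h(\emptyset)=0$ and $h(A)\le1$;
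\item[(b)] $h(x\mid A)$ is non-negative and non-increasing in $A$, so that $h$ is monotone and submodular;
\item[(c)] $h(x\mid A)\ge R_x$ if $x\in\Omega$ and no message of a user in $A$ is an antidote at $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a given code let $h(A)=\frac1nH(S^n\mid W_{\Omega\setminus A})$, which satisfies (a). For $x\in\Omega\setminus A$, independence of the messages gives
\[
n\,h(x\mid A)=I(W_x;S^n\mid W_{\Omega\setminus(A\cup\{x\})})=H(W_x)-H(W_x\mid S^n,W_{\Omega\setminus(A\cup\{x\})}).
\]
This implies (b), since conditioning reduces entropy. In the situation of (c), the last term is conditioned on all antidotes of $x$, so Fano's inequality applies to it. Take a sequence of codes that approaches the given rates with vanishing error, and pass to a subsequence along which the finitely many values of $h$ converge. The limit satisfies (a)--(c).
\end{proof}

Let $\Omega=(DB/2)\cap\Z^d$, so that $|\Omega|=(1+o(1))\nu_D$. Any two points of $\Omega$ differ by an element of $DB$. In both the one-sided and the two-sided problem, $W_y$ is therefore not an antidote at $x$ when $y\succ x$. For any achievable symmetric rate $R$,
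\[
1\ge h(\Omega)=\sum_{x\in\Omega}h\big(x\mid\{y\in\Omega:y\succ x\}\big)\ge|\Omega|\,R .
\]
This proves Theorem \ref{thm:int}.

\subsection{Proof of Corollary \ref{cor:gain}}

In either problem, two users $x,y$ who share a channel use of an orthogonal scheme satisfy $y-x\notin DB$. The bodies $x+DB/2$ and $y+DB/2$ are then disjoint. Let $\Omega$ be a cube whose side tends to infinity, with $D$ fixed. In the limit, each channel use serves at most a fraction $\delta(B)/\nu_D$ of the users. So $C_I^{\rm orth}\le\delta(B)/\nu_D$, and the corollary follows from (\ref{eq:int}).

\section{Proof of Theorem \ref{thm:two}: The Cost of Two-Sided Interference}\label{sec:two}

\subsection{Achievability for Lattice Tiles}

Suppose $B/2$ tiles by the lattice $\Lambda$. Then $\det\Lambda=\vol(B/2)$, and every non-zero point of $\Lambda$ has norm at least 1. Fix $\eta>0$ and a basis of $\Lambda$. Multiply the basis by $(1+\eta)D$ and round it to integer vectors. The resulting sublattice of $\Z^d$ is the image of $(1+\eta)D\Lambda$ under a linear map that tends to the identity. For large $D$ it has no non-zero point in $DB$, and its index is $((1+\eta)^d+o(1))\nu_D$. Serve one coset in each channel use. Since $\eta$ is arbitrary, this and Theorem \ref{thm:int} prove part 1.

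\subsection{Outer Bound}

All distances and diameters in this subsection refer to $\|\cdot\|$. For $u\in\partial B$, define the compact set
\[
G(u)=\left\{\frac{u+v}2:\ v\in B,\ \|u+v\|=2\right\}.
\]
It consists of the points of $(u+B)/2$ at distance 1 from the origin.

\begin{lemma}\label{lem:chain}
Suppose there are $u_1,u_2\in\partial B$ such that $G(u_1)$ and $G(u_2)$ are disjoint and their union has diameter less than 1. Then $\limsup_{D\to\infty}\nu_DC_I(\N_D(B))<1$.
\end{lemma}

\begin{proof}
For $0<\epsilon<\frac12$ and $i=1,2$, define
\[
E=\epsilon B,\qquad K_i=\big(\tfrac12+2\epsilon\big)u_i+\tfrac12B,\qquad F_i=\{y\in K_i:\|y\|>1-\epsilon\}.
\]
Points of $K_i$ have norm at least $2\epsilon$, so $K_i$ is disjoint from $E$. A point of $F_i$ has the form $(u_i+v)/2+2\epsilon u_i$ with $v\in B$ and $\|u_i+v\|>2-6\epsilon$. By compactness, $F_i$ lies in any prescribed neighborhood of $G(u_i)$ once $\epsilon$ is small. Fix $\epsilon$ so that $F_1$ and $F_2$ are disjoint and their union has diameter at most 1.

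For $X\subset\R^d$ write $\widehat X=DX\cap\Z^d$. Let $R$ be an achievable symmetric rate on $\Omega=\widehat E\cup\widehat K_1\cup\widehat K_2$. Every point of $K_i\setminus F_i$ is within distance 1 of every point of $K_i\cup E$. Adding the points of $\widehat K_i\setminus\widehat F_i$ one at a time and using Lemma \ref{lem:h}(c), we obtain
\begin{equation}\label{eq:align}
h(\widehat E\cup\widehat F_i)+R\big(|\widehat K_i|-|\widehat F_i|\big)\le h(\widehat E\cup\widehat K_i)\le1,\qquad i=1,2 .
\end{equation}
If $R$ is near the volume bound, (\ref{eq:align}) says that $\widehat E$ must align with both $\widehat F_1$ and $\widehat F_2$. But those two sets interfere with each other. Indeed, $E$ and $F_1\cup F_2$ each have diameter at most 1, so Lemma \ref{lem:h}(b),(c) give
\begin{equation}\label{eq:conflict}
h(\widehat E\cup\widehat F_1)+h(\widehat E\cup\widehat F_2)\ge h(\widehat E)+h(\widehat F_1\cup\widehat F_2)\ge R\big(|\widehat E|+|\widehat F_1|+|\widehat F_2|\big).
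\end{equation}
Adding the two inequalities (\ref{eq:align}) and substituting (\ref{eq:conflict}),
\[
2\ \ge\ R\big(|\widehat K_1|+|\widehat K_2|+|\widehat E|\big)=R\,\nu_D\big(2+(2\epsilon)^d+o(1)\big).
\]
Since $\epsilon$ does not depend on $D$, the lemma follows.
\end{proof}

It remains to find $u_1,u_2$. For $u,v\in B$, convexity of the norm shows that $\|u+v\|=2$ exactly when the segment $[u,v]$ lies in $\partial B$.

\medskip
\noindent{\it Case 1: $B$ is strictly convex and $d\ge2$.} Here $G(u)=\{u\}$. Any two distinct boundary points at distance less than 1 will do.

\medskip
\noindent{\it Case 2: $d=2$ and $B$ is not a polygon.} There are infinitely many extreme points. Some three of them, $a,c,b$ in this order, therefore lie on a boundary arc of diameter less than 1. Choose $u_1$ in the open arc from $a$ to $c$, and $u_2$ in the open arc from $c$ to $b$. A segment in $\partial B$ has no extreme point in its relative interior. So $G(u_1)$ and $G(u_2)$ lie in these two disjoint open arcs, as required.

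\medskip
\noindent{\it Case 3: $d=2$ and $B$ is a polygon with $2q\ge8$ vertices.} Label the vertices cyclically as $v_j$, so that $-v_j=v_{j+q}$. If $i,j\in\{-1,0,1\}$, then $v_i$ and $-v_j$ are at least $q-2\ge2$ steps apart along the boundary. They do not lie on a common edge, so $\|v_i-v_j\|<2$. Choose $u_1$ and $u_2$ in the open edges $(v_{-1},v_0)$ and $(v_0,v_1)$. Then
\[
G(u_1)=\tfrac12\big(u_1+[v_{-1},v_0]\big),\qquad G(u_2)=\tfrac12\big(u_2+[v_0,v_1]\big)
\]
lie in these open edges and are disjoint. As $u_1,u_2\to v_0$, the diameter of their union tends to half the diameter of $\{v_{-1},v_0,v_1\}$, and this limit is less than 1.

\medskip
This proves Theorem \ref{thm:two}.

\section{Proof of Theorem \ref{thm:anti}: Neighboring Antidotes}\label{sec:anti}

\subsection{Achievability}

Let $B$ be a symmetric convex body, $A=(DB/2)\cap\Z^d$ and $\Omega=\{1,\dots,K\}^d$. Users in a common translate of $A$ have one another's messages as antidotes. For each integer translate of $A$ that meets $\Omega$, send the sum of one new symbol from each of its users. Every user receives $|A|$ symbols, and there are $(K+O(D))^d$ channel uses. Letting $K\to\infty$,
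\begin{equation}\label{eq:clique}
C_A(\N_D(B))\ \ge\ C_A^{\rm lin}(\N_D(B))\ \ge\ |A|=\nu_D+O(D^{d-1}).
\end{equation}

\subsection{Dimension Counting Outer Bound}

Let $B$ be compact and $H=\{z:\xi\cdot z\ge0\}$. Consider any linear scheme $(\bU_x,\bV_x)_{x\in\Omega}$ for the antidote neighborhood $\N_D(B)$, over $n$ channel uses. The defining conditions survive an extension of the field, so we may assume that the field is infinite. Theorem \ref{thm:code} then provides $g(y-x)=\mathbf u_x\mathbf v_y$, with $g(0)=1$ and $g=0$ on $\N_D(B\cap H)$, where the vectors have length
\[
n_0\le\big(2^{1-d}\vol(B\cap H)+o(1)\big)D^d .
\]
This bound does not depend on $\Omega$ or on the field. Form the block matrix
\[
\mathbf M_{x,y}=g(y-x)\,\bU_x\bV_y=(\mathbf u_x\otimes\bU_x)(\mathbf v_y\otimes\bV_y),\qquad x,y\in\Omega .
\]
The factorization shows that its rank is at most $n_0n$.

List the users in non-decreasing order of $\xi\cdot x$, and let $y$ come after $x$, so that $y-x\in H$. If $y-x\in DB$, then $g(y-x)=0$. Otherwise $W_y$ is not an antidote at $x$, and $\bU_x\bV_y=0$. So $\mathbf M$ is block triangular, with invertible diagonal blocks $\bU_x\bV_x$. Its rank is $\sum_xL_x$, and therefore $\sum_xR_x\le n_0$. This proves part 1.

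For a symmetric convex body, $\vol(B\cap H)=\vol(B)/2$. Together with (\ref{eq:clique}), this proves part 2.

\subsection{Information Theoretic Outer Bound in the Plane}

Let $B\subset\R^2$ be a symmetric convex body. We bound each rate by a sum of terms along a horizontal ray. The terms at each position $t$ on the ray will telescope over the network, along a sweep whose direction depends on $t$.

For an integer $u$, let $r(u)=\max\{s\in\R:(s,u)\in DB\}$, with $r(u)=-\infty$ if row $u$ misses $DB$. The function $r$ is concave. By symmetry, the chord of $DB$ in row $u$, when it exists, has length
\[
b(u)=r(u)+r(-u).
\]
The function $b$ is even and concave, so it is non-increasing for $u\ge0$. Put $T=\lfloor r(0)\rfloor$. For $t=0,1,\dots,T$, let $w_t$ be the least positive integer with $b(w_t)<2t$. Since $b(0)\ge2t$, the number $w_t$ counts the integers $u\ge0$ with $b(u)\ge2t$. Hence
\begin{equation}\label{eq:sumw}
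\sum_{t=0}^Tw_t=\sum_{u\ge0:\ b(u)\ge0}\left(\left\lfloor\frac{b(u)}2\right\rfloor+1\right)=\frac{\vol(DB)}4+O(D)=\nu_D+O(D).
\end{equation}

\begin{lemma}\label{lem:slope}
For each $t\in\{0,\dots,T\}$ there is a real $\sigma_t$ such that $r(jw_t)<t+\sigma_tj$ for all integers $j\ne0$.
\end{lemma}

\begin{proof}
If row $w_t$ misses $DB$, so do all rows $jw_t$ with $j\ne0$, and any $\sigma_t$ works. Otherwise, $b(w_t)<2t$ allows us to choose $r(w_t)-t<\sigma_t<t-r(-w_t)$. The concave function $j\mapsto r(jw_t)-t-\sigma_tj$ is then non-negative at $0$ and negative at $\pm1$. It is therefore negative at every integer $j\ne0$.
\end{proof}

Define
\[
Z_t=\{(s,0):s\in\Z,\ s\ge1\}\ \cup\ \{(s,jw_t):s,j\in\Z,\ j\ne0,\ s\ge\sigma_tj\}.
\]
Let $(R_x)_{x\in\Omega}$ be achievable, let $h$ be as in Lemma \ref{lem:h}, and let $e_1=(1,0)$.

\begin{lemma}\label{lem:ray}
For every $x\in\Omega$, \quad $\displaystyle R_x\le\sum_{t=0}^Th\big(x+te_1\mid x+te_1+Z_t\big)$.
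\end{lemma}

\begin{proof}
Let $O=\Z^2\setminus(x+DB)$ and $O_t=O\cup\{x+t'e_1:t<t'\le T\}$ for $-1\le t\le T$. No message of a user in $O$ is an antidote at $x$. By Lemma \ref{lem:h},
\[
R_x\le h(x\mid O)\le h(O_{-1})-h(O)=\sum_{t=0}^Th(x+te_1\mid O_t).
\]
We claim that $x+te_1+Z_t\subset O_t$. A point $x+(t+s,0)$ with $s\ge1$ either has $t+s\le T$ or lies in $O$. A point $x+(t+s,jw_t)$ with $j\ne0$ and $s\ge\sigma_tj$ lies in $O$, because $t+s>r(jw_t)$ by Lemma \ref{lem:slope}. This proves the claim, and Lemma \ref{lem:h}(b) completes the proof.
\end{proof}

\begin{lemma}\label{lem:sweep}
For every $t\in\{0,\dots,T\}$, \quad $\displaystyle\sum_{z\in\Z^2}h(z\mid z+Z_t)\le w_t$.
\end{lemma}

\begin{proof}
Only points $z\in\Omega$ contribute. Split $\Omega$ into $w_t$ classes according to $z_2\bmod w_t$. List each class in non-increasing order of $z_1-\sigma_tz_2/w_t$. Suppose $z'$ precedes $z$ in a class. Then $z'-z=(s,jw_t)$ with $s\ge\sigma_tj$, and if $j=0$ then $s\ge1$, since the points are distinct. So all predecessors of $z$ lie in $z+Z_t$. By Lemma \ref{lem:h}(b),
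\[
h(z\mid z+Z_t)\le h(z\mid\text{predecessors of }z\text{ in its class}).
\]
Over each class, the right side sums to the value of $h$ on the class, which is at most 1.
\end{proof}

Sum Lemma \ref{lem:ray} over $x\in\Omega$. All terms in Lemma \ref{lem:sweep} are non-negative, so that lemma and (\ref{eq:sumw}) give
\[
\sum_{x\in\Omega}R_x\le\sum_{t=0}^Tw_t=\nu_D+O(D),
\]
uniformly in $\Omega$. Together with (\ref{eq:clique}), this proves part 3 and completes the proof of Theorem \ref{thm:anti}.

\section{Conclusion}

On a line, frequency reuse is optimal for neighboring interference. In higher dimensions it is limited by packing density, and subspace alignment is not. For large symmetric convex neighborhoods, alignment attains the volume bound under one-sided interference and at least half of it under two-sided interference. The same code, used as a converse, determines the asymptotic linear capacity with neighboring antidotes. These gains are asymptotic in $D$, and we make no claim that the scheme improves on frequency reuse for small neighborhoods. Three questions remain open.

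First, we have not determined the two-sided constant for any body that fails to tile. For the disc it is at least $\pi/\sqrt{12}$, by hexagonal reuse, and is less than 1 by Theorem \ref{thm:two}. We do not know whether hexagonal reuse is optimal there.

Second, in the plane the two-sided capacity meets the volume bound only for tiles. It is natural to ask whether this holds in every dimension.

Third, for $d\ge3$ our outer bound for neighboring antidotes covers only linear codes. Extending it to all codes appears to require an entropy counterpart of Theorem \ref{thm:code}, which the ray argument supplies only in the plane.

\begin{thebibliography}{99}

\bibitem{BK} Y. Birk and T. Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.

\bibitem{BBJK} Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 3, 2011.

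\bibitem{MCJ} H. Maleki, V. R. Cadambe, and S. A. Jafar, ``Index coding -- an interference alignment perspective,'' arXiv:1205.1483, 2012.

\bibitem{LS} E. Lubetzky and U. Stav, ``Nonlinear index coding outperforming the linear optimum,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 8, 2009.

\bibitem{TIM} S. A. Jafar, ``Topological interference management through index coding,'' arXiv:1301.3106, 2013.

\bibitem{VR} M. B. Vaddi and B. S. Rajan, ``Capacity of some index coding problems with symmetric neighboring interference,'' arXiv:1705.05060, 2017.

\bibitem{MJ} H. Maleki and S. A. Jafar, ``Optimality of orthogonal access for one-dimensional convex cellular networks,'' arXiv:1305.2173, 2013.

\bibitem{CBIA} S. A. Jafar, ``Elements of cellular blind interference alignment -- aligned frequency reuse, wireless index coding and interference diversity,'' arXiv:1203.2384, 2012.

\bibitem{CLP} E. Croot, V. F. Lev, and P. P. Pach, ``Progression-free sets in $\Z_4^n$ are exponentially small,'' \emph{Ann. of Math.}, vol. 185, 2017.

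\bibitem{BR} A. Bernardi and K. Ranestad, ``On the cactus rank of cubic forms,'' \emph{J. Symbolic Comput.}, vol. 50, 2013.

\bibitem{Gal} M. Ga{\l}\c{a}zka, ``Multigraded apolarity,'' arXiv:1601.06211, 2016.

\bibitem{Dum} M. Dumnicki, ``Cutting diagram method for systems of plane curves with base points,'' \emph{Ann. Polon. Math.}, vol. 90, 2007.

\bibitem{Dra} J. Draisma, ``A tropical approach to secant dimensions,'' \emph{J. Pure Appl. Algebra}, vol. 212, 2008.

\bibitem{CS} J. H. Conway and N. J. A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd ed. Springer, 1999.

\bibitem{Hales} T. C. Hales, ``A proof of the Kepler conjecture,'' \emph{Ann. of Math.}, vol. 162, 2005.

\bibitem{KL} G. A. Kabatiansky and V. I. Levenshtein, ``Bounds for packings on a sphere and in space,'' \emph{Probl. Inf. Transm.}, vol. 14, 1978.

\bibitem{SDL} K. Shanmugam, A. G. Dimakis, and M. Langberg, ``Graph theory versus minimum rank for index coding,'' arXiv:1402.3898, 2014.

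\bibitem{YC} X. Yi and G. Caire, ``Topological interference management with decoded message passing,'' arXiv:1702.08079, 2017.

\bibitem{BKL} A. Blasiak, R. Kleinberg, and E. Lubetzky, ``Index coding via linear programming,'' arXiv:1004.1379, 2010.

\bibitem{Barg} A. Barg, O. Elishco, R. Gabrys, G. Wang, and E. Yaakobi, ``Storage codes and recoverable systems on lines and grids,'' arXiv:2308.14558, 2023.

\bibitem{Pee} R. Peeters, ``Orthogonal representations over finite fields and the chromatic number of graphs,'' \emph{Combinatorica}, vol. 16, 1996.

\end{thebibliography}

\end{document}
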